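\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Analytical Expression for the Optimal Weights in the Linear Best-Worst Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear Best-Worst Method (BWM) converts pairwise comparisons into criteria weights by means of a linear program. Ratandhara and Kumar showed that this program has exactly one optimal weight set, and expressed it, together with the optimal objective value, by three closed formulas. In this article, we give a short and self-contained proof of their theorem. We write down a single vector, check its deviations by intersecting two intervals, and show by the triangle inequality that it dominates every suitably scaled weight set in each coordinate. Adding the coordinates then gives both optimality and uniqueness, and the three formulas follow by substitution. The proof applies to arbitrary positive comparison values, and it also bounds the distance from any weight set to the optimal one. Three numerical examples illustrate the calculation.
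\end{abstract}

\section{Introduction}
In Multi-Criteria Decision-Making (MCDM), the relative importance of the criteria is often inferred from pairwise comparisons. The Best-Worst Method (BWM) of Rezaei \cite{rezaei2015} asks only for those comparisons that involve the most important or the least important criterion.

The first model of the BWM is nonlinear and can have many optimal weight sets. Rezaei \cite{rezaei2016} therefore introduced a linear model, whose weights, as Beemsterboer et al.\ \cite{beemsterboer} observed, can be far from those of the nonlinear one. Brunelli and Rezaei \cite{brunelli} introduced a multiplicative model, and Sharma and Kumar \cite{sharma} recently proposed a linear model for fuzzy comparisons. Several models have been solved in closed form. Wu et al.\ \cite{wu} did so for the nonlinear BWM, and Ratandhara and Kumar \cite{rk2024} for the multiplicative BWM.

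The linear BWM was solved by Ratandhara and Kumar \cite[Theorem 2]{rk2025}, and theirs is the only earlier proof known to us. They divide the weight sets into blocks according to the ratio of the objective value to the weight of the worst criterion. They then find the lowest non-empty block, describe its members, optimize within it, and compare the outcome with every other block. The argument branches into three cases, one of which is written out.

In this article, we prove the whole theorem without blocks and with one argument for all three cases. The idea is to bound each weight by a fixed multiple of the \emph{objective value}, and to exhibit a weight set that attains all these bounds at once. The formulas, the quantity $\eta$ below, and the bound for the worst criterion are due to \cite{rk2025}. Two classical ideas also lie behind the proof: solving a linear program through a least or greatest element of a polyhedron, as in Cottle and Veinott \cite{cottle}, and changing the normalization of a homogeneous problem, as in Charnes and Cooper \cite{charnes}. No result of these papers is assumed.

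Section 2 describes the model. Section 3 contains the proof, a comparison with the earlier proof, and numerical examples. Section 4 concludes the article.

\section{Basic Concepts and the Linear Best-Worst Method}
This section fixes the terminology, which follows \cite{rk2025}.

\subsection{Preliminaries}
The criteria are indexed by $C=\{1,2,\ldots,n\}$, where $n\geq 3$. Two distinct indices $b$ and $w$ mark the best and the worst criterion, and $D=C\setminus\{b,w\}$. A Pairwise Comparison System (PCS) consists of two vectors $A_b=(a_{b1},\ldots,a_{bn})$ and $A_w=(a_{1w},\ldots,a_{nw})^T$ of positive real numbers, with $a_{bb}=a_{ww}=1$. The entry $a_{ij}$ estimates how many times more important criterion $i$ is than criterion $j$. No particular scale is assumed.

\begin{definition}\cite{rezaei2015}
We call a PCS \emph{consistent} when each product $a_{bi}a_{iw}$, $i\in D$, equals $a_{bw}$.
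\end{definition}

\subsection{Linear BWM}
A \emph{weight set} is a vector $W=(w_1,\ldots,w_n)$ of non-negative numbers with sum $1$. We write $\mathcal W$ for the collection of all weight sets. For any $X\in\mathbb R^n$, put
\[
\epsilon_X=\max\{|x_b-a_{bi}x_i|,\ |x_i-a_{iw}x_w|,\ |x_b-a_{bw}x_w| : i\in D\},
\]
so that $\epsilon_{cX}=c\,\epsilon_X$ for $c>0$. The linear BWM \cite{rezaei2016} is the problem
\begin{equation}\label{problem}
\epsilon^*=\min_{W\in\mathcal W}\epsilon_W .
\end{equation}
Equivalently, one minimizes a variable $\epsilon$ subject to $W\in\mathcal W$ and to each of the above absolute values being at most $\epsilon$. A minimizer $W$ is called an \emph{optimal weight set}.

\section{A Direct Solution of the Linear BWM}
In this section, we first solve problem \eqref{problem}. We then compare the argument with that of \cite{rk2025} and work through three examples.

\subsection{Calculation of Weights}
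\textbf{Notations:}
\begin{itemize}
\item As in \cite{rk2025}, let $D_1=\{i\in D: a_{bi}a_{iw}<a_{bw}\}$, $D_2=\{i\in D: a_{bi}a_{iw}>a_{bw}\}$, and
\[
\epsilon_i=\frac{|a_{bi}a_{iw}-a_{bw}|}{a_{bi}+2},\qquad
\epsilon_{i,j}=\frac{|a_{bi}a_{iw}-a_{bj}a_{jw}|}{a_{bi}+a_{bj}+2},\qquad
\eta=\max\{\epsilon_i,\epsilon_{i,j}: i,j\in D\}.
\]
Thus $\eta\geq 0$, with equality exactly when the PCS is consistent.

\item Let $E=D\cup\{b\}$, and put
\[
p_b=a_{bw},\quad r_b=1,\qquad p_i=a_{bi}a_{iw},\quad r_i=a_{bi}+1\quad (i\in D).
\]
Then $\epsilon_i=\frac{|p_i-p_b|}{r_i+r_b}$ and $\epsilon_{i,j}=\frac{|p_i-p_j|}{r_i+r_j}$, so
\begin{equation}\label{eta}
\eta=\max_{i,j\in E}\frac{p_j-p_i}{r_i+r_j}.
\end{equation}

\item Let $(s,t)$ be any pair attaining this maximum, that is, $p_t-p_s=(r_s+r_t)\eta$. Define $V\in\mathbb R^n$ by
\begin{equation}\label{V}
v_w=1,\qquad v_b=p_s+r_s\eta=p_t-r_t\eta,\qquad
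v_i=\min\Bigl\{a_{iw}+\eta,\ \frac{v_b+\eta}{a_{bi}}\Bigr\}\quad(i\in D).
\end{equation}
All these numbers are positive. Let $\sigma=\sum_{k\in C}v_k$.
\end{itemize}
Applying \eqref{eta} to the pairs $(s,k)$ and $(k,t)$, we get
\begin{equation}\label{sandwich}
p_k-r_k\eta\ \leq\ v_b\ \leq\ p_k+r_k\eta\qquad\text{for all }k\in E.
\end{equation}
In particular, $v_b=\min_{k\in E}(p_k+r_k\eta)$, so $V$ does not depend on the choice of $(s,t)$.

\begin{proposition}\label{attain}
The vector $V$ satisfies $\epsilon_V\leq\eta$.
\end{proposition}
\begin{proof}
For $k=b$, inequality \eqref{sandwich} says that $|v_b-a_{bw}v_w|\leq\eta$. For $k=i\in D$, after division by $a_{bi}$, it says that $\bigl|\frac{v_b}{a_{bi}}-a_{iw}\bigr|\leq\eta+\frac{\eta}{a_{bi}}$. Hence the intervals
\[
[a_{iw}-\eta,\ a_{iw}+\eta]\qquad\text{and}\qquad
\Bigl[\frac{v_b-\eta}{a_{bi}},\ \frac{v_b+\eta}{a_{bi}}\Bigr]
\]
intersect. The smaller of their right endpoints, which is $v_i$, therefore lies in both. This means that $|v_i-a_{iw}v_w|\leq\eta$ and $|v_b-a_{bi}v_i|\leq\eta$.
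\end{proof}

\begin{proposition}\label{dominate}
Let $W\in\mathcal W$. Then $\eta\,w_k\leq v_k\,\epsilon_W$ for all $k\in C$.
\end{proposition}
\begin{proof}
Write $\epsilon=\epsilon_W$. We have $|w_b-p_kw_w|\leq r_k\epsilon$ for all $k\in E$. For $k=b$ this is immediate, and for $k\in D$ it follows from $w_b-p_kw_w=(w_b-a_{bk}w_k)+a_{bk}(w_k-a_{kw}w_w)$. Hence
\[
\eta w_w=\frac{(w_b-p_sw_w)-(w_b-p_tw_w)}{r_s+r_t}\leq\epsilon .
\]
This bound passes to the best criterion, and then to each $i\in D$:
\begin{align*}
\eta w_b&\leq\eta(p_sw_w+r_s\epsilon)\leq(p_s+r_s\eta)\epsilon=v_b\epsilon,\\
\eta w_i&\leq\eta(a_{iw}w_w+\epsilon)\leq(a_{iw}+\eta)\epsilon,\\
\eta w_i&\leq\eta\,\frac{w_b+\epsilon}{a_{bi}}\leq\frac{v_b+\eta}{a_{bi}}\,\epsilon .
\end{align*}
The last two lines together give $\eta w_i\leq v_i\epsilon$.
\end{proof}

Statements 1--3 of the next theorem, together with the uniqueness and the value of $\epsilon^*$, are Theorem 2 of \cite{rk2025}.

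\begin{theorem}\label{main}
For every PCS, $W^*=V/\sigma$ is the unique optimal weight set of problem \eqref{problem}, and $\epsilon^*=\eta/\sigma$. In particular, $w_w^*=1/\sigma$, and the remaining weights are as follows.
\begin{enumerate}
\item If $\eta=\epsilon_{i_0}$ with $i_0\in D_1$, then
\begin{gather*}
w_b^*=\frac{a_{bw}-\eta}{\sigma},\quad
w_{i_0}^*=\frac{a_{i_0w}+\eta}{\sigma},\quad
w_i^*=\frac1\sigma\min\Bigl\{a_{iw}+\eta,\frac{a_{bw}}{a_{bi}}\Bigr\}\quad(i\in D\setminus\{i_0\}),\\
\sigma=1+a_{bw}+a_{i_0w}+\sum_{i\in D\setminus\{i_0\}}\min\Bigl\{a_{iw}+\eta,\frac{a_{bw}}{a_{bi}}\Bigr\}.
\end{gather*}
\item If $\eta=\epsilon_{j_0}$ with $j_0\in D_2$, then
\begin{gather*}
w_b^*=\frac{a_{bw}+\eta}{\sigma},\quad
w_{j_0}^*=\frac{a_{j_0w}-\eta}{\sigma},\quad
w_i^*=\frac1\sigma\min\Bigl\{a_{iw}+\eta,\frac{a_{bw}+2\eta}{a_{bi}}\Bigr\}\quad(i\in D\setminus\{j_0\}),\\
\sigma=1+a_{bw}+a_{j_0w}+\sum_{i\in D\setminus\{j_0\}}\min\Bigl\{a_{iw}+\eta,\frac{a_{bw}+2\eta}{a_{bi}}\Bigr\}.
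\end{gather*}
\item If $\eta=\epsilon_{i_0,j_0}$ with $i_0\in D_1$ and $j_0\in D_2$, then
\begin{gather*}
w_b^*=\frac{a_{bi_0}a_{i_0w}+(a_{bi_0}+1)\eta}{\sigma},\quad
w_{i_0}^*=\frac{a_{i_0w}+\eta}{\sigma},\quad
w_{j_0}^*=\frac{a_{j_0w}-\eta}{\sigma},\\
w_i^*=\frac{v_i}{\sigma},\quad\text{where }
v_i=\min\Bigl\{a_{iw}+\eta,\frac{a_{bi_0}a_{i_0w}+(a_{bi_0}+2)\eta}{a_{bi}}\Bigr\}\quad(i\in D\setminus\{i_0,j_0\}),\\
\sigma=1+a_{i_0w}+a_{j_0w}+a_{bi_0}a_{i_0w}+(a_{bi_0}+1)\eta+\sum_{i\in D\setminus\{i_0,j_0\}}v_i .
\end{gather*}
\end{enumerate}
\end{theorem}
\begin{proof}
Summing Proposition \ref{dominate} over $k$ gives $\epsilon_W\geq\eta/\sigma$ for every $W\in\mathcal W$. By Proposition \ref{attain}, the weight set $W^*=V/\sigma$ attains this bound. So $W^*$ is optimal and $\epsilon^*=\eta/\sigma$.

Let $W$ be any optimal weight set. If $\eta>0$, Proposition \ref{dominate} reads $w_k\leq w_k^*$ for all $k$. Both sides sum to $1$, so $W=W^*$. If $\eta=0$, then $\epsilon_W=0$, so $w_k=a_{kw}w_w$ for all $k$, and only one weight set has this property.

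It remains to write out \eqref{V}. If $s\in D$, then $v_b+\eta=a_{bs}(a_{sw}+\eta)+2\eta$, so $v_s=a_{sw}+\eta$. If $t\in D$, then $v_b+\eta=a_{bt}(a_{tw}-\eta)$, so $v_t=a_{tw}-\eta$. In statements 1, 2 and 3, we may take $(s,t)=(i_0,b)$, $(b,j_0)$ and $(i_0,j_0)$, for which $v_b$ equals
\[
a_{bw}-\eta,\qquad a_{bw}+\eta\qquad\text{and}\qquad a_{bi_0}a_{i_0w}+(a_{bi_0}+1)\eta,
\]
respectively. Substituting these values into \eqref{V} gives the stated weights, and adding the coordinates gives the stated $\sigma$.
\end{proof}

\begin{remark}
In \cite{rk2025}, $\eta$ is also written with $\epsilon_{i,j}$ restricted to $i\in D_1$ and $j\in D_2$. This does not change its value. Indeed, suppose that $p_i-p_b$ and $p_j-p_b$ do not have opposite signs, and say $|p_j-p_b|\leq|p_i-p_b|$. Then $|p_i-p_j|\leq|p_i-p_b|$ and $r_j>r_b$, so $\epsilon_{i,j}\leq\epsilon_i$. It follows also that statements 1--3 cover every inconsistent PCS.
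\end{remark}

Proposition \ref{dominate} gives a quantitative form of uniqueness as well.

\begin{corollary}\label{stable}
If the PCS is inconsistent, then every $W\in\mathcal W$ satisfies
\[
\sum_{k\in C}|w_k-w_k^*|\leq 2\Bigl(\frac{\epsilon_W}{\epsilon^*}-1\Bigr).
\]
\end{corollary}
\begin{proof}
Let $\delta=\epsilon_W/\epsilon^*-1\geq0$. Proposition \ref{dominate} and Theorem \ref{main} give $w_k-w_k^*\leq\delta w_k^*$, so the positive differences $w_k-w_k^*$ add up to at most $\delta$. Since all the differences add up to $0$, the negative ones have the same total absolute value.
\end{proof}

\subsection{Comparison with the Earlier Proof}
The two proofs share the inequality $\eta w_w\leq\epsilon_W$. It is Proposition 1 of \cite{rk2025}, and it is obtained above in the first display of the proof of Proposition \ref{dominate}. The simplification comes from three changes.
\begin{enumerate}
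\item \emph{Optimality.} In \cite{rk2025}, the weights are bounded by multiples of $w_w$ and then added. The multipliers depend on $\epsilon_W/w_w$. This leads to the partition of $\mathcal W$, to separate arguments for the lowest block and the other blocks, and to an appeal to the strict monotonicity of an auxiliary piecewise rational function. The multipliers in Proposition \ref{dominate} do not depend on $W$, so none of these steps arises.

\item \emph{Attainment.} The intervals in Proposition \ref{attain} also occur in Lemma 1 of \cite{rk2025}. There, their intersection is shown to be non-empty by building a modified consistent PCS, applying a theorem of \cite{wu} to it, and determining the structure of the lowest block (Propositions 2 and 3 of \cite{rk2025}). Here it is read off from \eqref{sandwich}, which is a rearrangement of the definition of $\eta$.

\item \emph{Cases.} With $p_b=a_{bw}$ and $r_b=1$, the numbers $\epsilon_i$ and $\epsilon_{i,j}$ are instances of one ratio. The three cases only record whether $t=b$, $s=b$, or neither, and they play no part until the final substitution.
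\end{enumerate}

\subsection{Numerical Examples}
We illustrate \eqref{V} with one PCS for each statement of Theorem \ref{main}. The data are those of Examples 1, 5 and 3 of \cite{rk2025}, and the results agree with the decimal values reported there. In each example, $b=1$ and $w=n$.

\medskip\noindent
\textbf{Example 1:} For $A_b=(1,2,3,4,7)$ and $A_w=(7,2,3,2,1)^T$, we have $p=(7,4,9,8)$ and $r=(1,3,4,5)$. The maximum in \eqref{eta} is $\eta=\frac34$, attained at $(s,t)=(2,1)$. Thus
\[
V=\bigl(\tfrac{25}{4},\tfrac{11}{4},\tfrac73,\tfrac74,1\bigr),\qquad
W^*=\tfrac1{169}(75,33,28,21,12),\qquad \epsilon^*=\tfrac9{169}.
\]

\noindent
\textbf{Example 2:} For $A_b=(1,6,3,4,6)$ and $A_w=(6,6,2,1,1)^T$, we have $p=(6,36,6,4)$ and $r=(1,7,4,5)$. Here $\eta=\frac{15}4$ and $(s,t)=(1,2)$. Thus
\[
V=\bigl(\tfrac{39}{4},\tfrac94,\tfrac92,\tfrac{27}8,1\bigr),\qquad
W^*=\tfrac1{167}(78,18,36,27,8),\qquad \epsilon^*=\tfrac{30}{167}.
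\]

\noindent
\textbf{Example 3:} For $A_b=(1,1,4,3,2,4,5)$ and $A_w=(5,2,5,2,3,2,1)^T$, we have $p=(5,2,20,6,6,8)$ and $r=(1,2,5,4,3,5)$. Here $\eta=\frac{18}7$ and $(s,t)=(2,3)$. Thus
\[
V=\bigl(\tfrac{50}7,\tfrac{32}7,\tfrac{17}7,\tfrac{68}{21},\tfrac{34}7,\tfrac{17}7,1\bigr),\qquad
W^*=\tfrac1{539}(150,96,51,68,102,51,21),\qquad \epsilon^*=\tfrac{54}{539}.
\]

\section{Conclusions and Future Directions}
The closed-form solution of the linear BWM found by Ratandhara and Kumar follows from two elementary inequalities, $\epsilon_V\leq\eta$ and $\eta W\leq\epsilon_WV$. For an inconsistent PCS, they say that $V/\eta$ is the greatest element of the polyhedron $\{X\geq 0:\epsilon_X\leq1\}$, which explains why the model has a unique optimal weight set.

The same objective can be formed for any pattern of pairwise comparisons. It would be of interest to determine the patterns for which the optimal weights have a description as short as \eqref{V}, and to examine whether a similar argument applies to the linear fuzzy model of \cite{sharma}.

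\end{document}
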